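# Active Crowdsourced Clustering: An Elementary Proof of the Recovery Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main theorem of Chen, Vinayak and Hassibi (2023). The theorem says that their active querying algorithm, which is told neither the error probabilities nor the number of clusters, recovers all $K$ clusters of $n$ items with high probability from $\mathcal O\big(\frac{nK}{\Delta^2}\log n\log\frac1\Delta\big)$ noisy pairwise queries. Their analysis rests on a finite law of the iterated logarithm. Ours compares the crowd's answers with draws from a Pólya urn and invokes no outside result. The algorithm is unchanged, the constants are explicit, and the product of the two logarithms becomes a sum.

## 1. Introduction

Non-experts who cannot name the species in two photographs can often tell whether it is the same in both. *Crowdsourced clustering* uses such judgments to partition an unlabeled dataset. Individual answers are unreliable, so a question has to be put to several workers. The difficulty is to know when to stop asking if the reliability of the crowd is unknown.

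Chen et al. (2023) stop when a shrinking confidence interval around the average answer excludes $1/2$. They show that this rule gives exact recovery, whatever the cluster sizes, with a nearly optimal number of queries. The intervals must be valid at all times simultaneously, and for this they rely on the finite law of the iterated logarithm (LIL) of Jamieson et al. (2014). In this paper, we show that a counting argument is enough.

**Our Contributions:** We prove their main theorem from first principles. The key fact is that a misleading string of answers is at most $2\delta$ times as likely to come from the crowd as from a Pólya urn, where $\delta$ is the confidence parameter. The strings that are misleading *for the first time* describe disjoint events, so their urn probabilities sum to at most $1$. This treats all times at once. The proof has no moment generating functions, no grid of times and no series to estimate. Its failure probability is also independent of the algorithm's tuning parameter $\zeta$.

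**Related Literature:** The algorithm, the theorem and the reduction to deciding the bias of a coin are due to Chen et al. (2023). Gupta et al. (2024) and Teo et al. (2026) also study clustering from repeated noisy queries, with algorithms of their own.

Repeating a query to cancel noise of unknown rate appears in active learning (Kääriäinen, 2006). Stopping rules of this kind are commonly analyzed by Hoeffding's inequality and a union bound over times or rounds (Even-Dar et al., 2002; da Silveira & Smid, 2020).

The idea we use instead is classical. The urn is the uniform mixture of all coins, and comparison with a mixture goes back to Ville (1939). Lemma 4.3 is the binomial confidence sequence of Robbins (1970), see also Lai (1976), relaxed by Pinsker's inequality. Its disjointness step is the familiar proof of the Kraft and Ville inequalities. Our contribution is to observe that this elementary interval already lies inside the algorithm's interval, and to obtain the whole guarantee from it.

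## 2. Problem Setup

A set of $n\ge2$ items is partitioned into $K$ unknown clusters. Query$(u,v)$ asks a new worker whether $u$ and $v$ share a cluster. Logarithms are natural.

**Model:** The answer is "yes" with probability $p$ if the two items share a cluster, and with probability $q$ otherwise.

**Assumptions:** Different workers answer independently, and $1\ge p>\frac12>q\ge0$. As in Chen et al. (2023), put
$$\Delta=\tfrac12\min\{p-\tfrac12,\ \tfrac12-q\}\in(0,\tfrac14].$$
Every answer is therefore correct with probability at least $\frac12+2\Delta$.

## 3. Active Clustering Algorithm

We restate the algorithm of Chen et al. (2023). It has two parameters, $\zeta$ and $\delta$, and uses the confidence radius
$$\psi(t)=(1+\sqrt\zeta)\sqrt{\frac{1+\zeta}{2t}\log\frac{(1+\zeta)t}{\delta}}.\tag{1}$$

> **Algorithm 1.** Take the items in random order. The first item opens a cluster. For each later item $v$, visit the current clusters in turn. At each one, choose a random member $u$ and *compare* $v$ with $u$, by repeating Query$(v,u)$ until the fraction $\bar X(t)$ of "yes" among the $t$ answers satisfies one of the following.
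>
> - If $\bar X(t)>\frac12+\psi(t)$, the verdict is "same". Add $v$ to this cluster and go to the next item.
> - If $\bar X(t)<\frac12-\psi(t)$, the verdict is "different". Go to the next cluster.
>
> If every verdict is "different", then $v$ opens a new cluster.

The original parameter range is $\zeta\in(0,1)$ and $0<\delta<\log(1+\zeta)/e$. We allow all $\zeta\in[0,1]$ and $\delta\in(0,1)$. Since $1\le(1+\sqrt\zeta)^2(1+\zeta)\le8$,
$$\frac1{2t}\log\frac t\delta\ \le\ \psi(t)^2\ \le\ \frac4t\log\frac{2t}\delta.\tag{2}$$
The proof uses nothing else about $\psi$.

## 4. Performance Guarantees

**Theorem 4.1 (Main Theorem; Chen et al., 2023).** *Fix $c\ge3$ and $\delta'>0$. Run Algorithm 1 with $\delta=\delta'/n^c<1$ and any $\zeta\in[0,1]$. With probability at least $1-\delta'/n^{c-2}$, it outputs the true clustering after $\mathcal O\big(\frac{nK}{\Delta^2}\log n\log\frac1\Delta\big)$ queries.*

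The implied constant depends only on $c$ and $\delta'$. The original theorem is the case $c=4$, $\zeta=0.1151$. We prove the following explicit version.

**Theorem 4.2.** *Let $\zeta\in[0,1]$, $\delta\in(0,1)$ and*
$$T=\Big\lceil\frac8{\Delta^2}\log\frac{16}{\delta\Delta^2}\Big\rceil.$$
*With probability at least $1-n^2\delta$, Algorithm 1 outputs the true clustering after at most $nKT$ queries.*

For $\delta=\delta'/n^c$ we have $T=\mathcal O\big(\Delta^{-2}(\log n+\log\frac1\Delta)\big)$. Both logarithms are at least $\log2$, so their sum is at most a constant times their product. Thus Theorem 4.2 implies Theorem 4.1.

### 4.1. Proof

**Lemma 4.3.** *Let $x_t$ be the average of the first $t$ terms of an i.i.d. Bernoulli$(\mu)$ sequence, and let $\delta\in(0,1)$. With probability at least $1-2\delta$,*
$$2t(x_t-\mu)^2<\log(t/\delta)\qquad\text{for all }t\ge1.$$

*Proof.* For a binary string $w$ of length $t\ge1$ with $k$ ones, write $x=k/t$. Let $P_y(w)=y^k(1-y)^{t-k}$ be its probability under a coin of bias $y$, with $0^0=1$. The function $f(y)=P_y(w)\,e^{2t(y-x)^2}$ is continuous on $[0,1]$, and on $(0,1)$
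$$(\log f)'(y)=t(x-y)\Big(\frac1{y(1-y)}-4\Big).\tag{3}$$
The last factor is nonnegative, so $f$ is largest at $x$. Hence $f(\mu)\le P_x(w)$. Also $P_x(w)\le1/\binom tk$, because the $\binom tk$ rearrangements of $w$ are equally likely.

Call $w$ *bad* if $2t(x-\mu)^2\ge\log(t/\delta)$. For a bad string, these two bounds and $t+1\le2t$ give
$$P_\mu(w)\ \le\ \frac{\delta}{t\binom tk}\ \le\ 2\delta\cdot\frac{k!\,(t-k)!}{(t+1)!}.\tag{4}$$

Now take an urn with one ball marked $0$ and one marked $1$. Draw repeatedly at random, returning each drawn ball together with a copy. The last fraction in (4) is the probability that the draws begin with $w$. Indeed, the successive denominators are $2,\dots,t+1$, the ones contribute numerators $1,\dots,k$, and the zeros contribute $1,\dots,t-k$.

Call a bad string *minimal* if none of its proper prefixes is bad. A sequence begins with at most one minimal bad string, so the urn probabilities of these strings sum to at most $1$. By (4), their $P_\mu$-probabilities sum to at most $2\delta$. This sum is the probability that the asserted inequality fails for some $t$. ∎

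*Proof of Theorem 4.2.* No pair is compared twice, so we may draw in advance an infinite sequence of answers for each pair. For a given pair, let $x_t$ be the fraction of *correct* answers among the first $t$. Apply Lemma 4.3 and the lower bound in (2) to each of the $\binom n2$ pairs. With probability at least $1-n^2\delta$,
$$x_t>\tfrac12+2\Delta-\psi(t)\qquad\text{for every pair and every }t\ge1.\tag{5}$$
Assume (5) from now on.

*No verdict is wrong.* A wrong verdict at time $t$ requires $x_t<\frac12-\psi(t)$, which (5) excludes.

*Each comparison ends by time $T$.* Put $s=T\Delta^2/8$, so that $s\ge\log\frac{16}{\delta\Delta^2}$. By (2) and $\log s\le s$,
$$\psi(T)^2\le\frac4T\Big(\log s+\log\frac{16}{\delta\Delta^2}\Big)\le\frac{8s}T=\Delta^2.$$
So (5) gives $x_T>\frac12+\psi(T)$, which ends the comparison if it is still running.

By induction on the items, the current clusters are always the nonempty intersections of the true clusters with the set of items already placed. The output is therefore exact, and there are never more than $K$ clusters. Placing an item costs at most $K$ comparisons of at most $T$ queries each. ∎

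### 4.2. Discussion

The proof of the main theorem is complete. We now give two extensions and compare the argument with the alternatives.

#### 4.2.1. General bound with confusion matrix

Suppose that answers about the pair $\{i,j\}$ are correct with probability $\frac12+\Delta_{ij}$, where $\Delta_{ij}>0$. The proof treats each pair separately, so it applies with $\Delta_{ij}/2$ in place of $\Delta$. With probability at least $1-n^2\delta$, recovery is exact, the set $\Omega$ of compared pairs has at most $nK$ elements, and the number of queries is at most
$$\sum_{\{i,j\}\in\Omega}\Big\lceil\frac{32}{\Delta_{ij}^2}\log\frac{64}{\delta\Delta_{ij}^2}\Big\rceil.$$

#### 4.2.2. Modifications in the confidence radius

Formula (1) is the radius printed by Chen et al. (2023). The finite LIL has one more logarithm. With $r=1+\zeta$ and $\beta=(1+\sqrt\zeta)^2$, its radius is
$$\tilde\psi(t)=\sqrt{\frac{\beta r}{2t}\log\frac{\log(rt)}\delta}.$$
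The $\log\log\frac1\Delta$ term in their Corollary 4.2 corresponds to this smaller radius. Our argument covers it too. We group the strings into geometric blocks by length, as is usual for LIL bounds (Darling & Robbins, 1967), and replace the urn by one coin per block.

**Proposition 4.4.** *Let $\zeta\in(0,1)$ and $\eta=\delta/\log r\in(0,1/e)$. With probability at least $1-\binom n2\frac{\beta}{\beta-1}\eta^\beta$, Algorithm 1 with radius $\tilde\psi$ outputs the true clustering after at most $nK\tilde T$ queries, where*
$$\tilde T=\Big\lceil\frac8{\Delta^2}\log\frac B\delta\Big\rceil,\qquad B=\log\frac{16}{\Delta^2}.$$

*Proof.* Keep the notation of Lemma 4.3, but call $w$ bad if $x\le\mu-\tilde\psi(t)$. Fix $j\ge1$ and consider the minimal bad strings with $r^{j-1}\le t<r^j$, if there are any. Put
$$\varepsilon=\sqrt{\frac{\beta\log(j/\eta)}{2r^{j-1}}},\qquad y=\mu-\varepsilon.$$
For these strings $\tilde\psi(t)\ge\varepsilon$, so $x\le y\le\mu$. Hence $f(\mu)\le f(y)$ by (3), and $(\mu-x)^2-(y-x)^2\ge\varepsilon^2$. It follows that
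$$P_\mu(w)\le e^{-2t\varepsilon^2}P_y(w)\le(\eta/j)^\beta P_y(w).$$
By minimality, the numbers $P_y(w)$ in this block sum to at most $1$. So a bad prefix occurs with probability at most $\sum_{j\ge1}(\eta/j)^\beta\le\frac\beta{\beta-1}\eta^\beta$. A union bound over pairs gives (5) for $\tilde\psi$, with the stated probability.

Next, put $s=\tilde T\Delta^2/8$. Since $B>e$, we have $s\ge\log(B/\delta)>1$ and $\log(2\tilde T)=\log s+B\le sB$. Therefore
$$\tilde\psi(\tilde T)^2\le\frac4{\tilde T}\Big(\log s+\log\frac B\delta\Big)\le\frac{8s}{\tilde T}=\Delta^2.$$
The rest of the proof of Theorem 4.2 applies unchanged. ∎

For fixed $\zeta$, $\delta'$ and $c\ge3$, the choice $\delta=\delta'/n^c$ gives failure probability $\mathcal O(n^{2-c\beta})=o(1/n)$. The number of queries is $\mathcal O\big(\frac{nK}{\Delta^2}(\log n+\log\log\frac1\Delta)\big)$, the order stated in their corollary. In particular, the main theorem holds with either radius.

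#### 4.2.3. The urn vs. other arguments

- **The finite LIL.** This route first needs Hoeffding's lemma, to know that the answers are sub-Gaussian. Jamieson et al. (2014) then apply Chernoff bounds along a geometric grid of times, apply a maximal inequality between grid points, sum two series and combine the estimates. Lemma 4.3 replaces all of this by the derivative (3) and the count (4). The failure probability per pair becomes $2\delta$ in place of $\frac{2+\zeta}\zeta\big(\frac\delta{\log(1+\zeta)}\big)^{1+\zeta}$.

- **A union bound over time.** For the radius (1), one could also quote Hoeffding's inequality at each $t$ and sum the bounds $(\delta/(rt))^{\beta r}$. This suffices for fixed $\zeta>0$, but it imports a tail inequality, and for fixed $\delta$ the sum is unbounded as $\zeta\to0$. The urn argument only estimates the probability of a single string. Its sum is at most $1$ by disjointness, so it gives the same bound for every $\zeta\in[0,1]$.

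## 5. Conclusion

We proved the recovery guarantee of Chen, Vinayak and Hassibi by comparing each misleading string of answers with the same string drawn from an urn. The proof gives exact recovery from $\mathcal O\big(\frac{nK}{\Delta^2}\log\frac n\Delta\big)$ queries with high probability. It also shows that the parameter $\zeta$ can be dropped from the algorithm, since the radius $\sqrt{\log(t/\delta)/(2t)}$ already carries the full guarantee.
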